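# Minimax Approximate Stationarity with Inexact Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact methods for nonsmooth nonconvex optimization aim at points where some subgradient has norm at most $r$, the bound on the subgradient errors. We determine how well this aim can be met when the function values are also inexact. For every nondecreasing Lipschitz loss $\ell$ of the stationarity error, the minimax risk tends, as the locality radius tends to zero, to the supremum of $\mathbb E\,\ell(\|Z\|)$ over mean-zero random vectors $Z$ confined to a ball of radius $r$. This value is approached by a limited memory method that uses no function values and needs a dimension-free number of subgradients. No method does better, even on smooth problems with unlimited evaluations. In particular, the radius $r$ is attainable in $p$th mean exactly when $p\le 3$. The best probability of reaching the radius $s$ is $\sqrt{1-r^2/s^2}$ for $r\le s\le\sqrt2\,r$, and $s/(2r)$ for $\sqrt2\,r\le s\le 2r$. The formula for the risk extends to arbitrary compact convex error sets.

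**AMS classification:** 90C26, 90C60, 49J52, 65K05

## 1. Introduction

Nonsmooth nonconvex problems in engineering and data analysis often have to be solved from approximate evaluations. Errors caused by discretization, rounding or an unfinished inner computation may be systematic, so repeating an evaluation does not remove them. The usual model therefore assumes only that function values are correct up to $q$ and subgradients up to $r$.

Such errors have been studied for subgradient methods [3, 15], proximal bundle methods [9, 14] and gradient sampling [2]. For large-scale problems, Lampainen, Joki, Karmitsa and Mäkelä [13] recently introduced the inexact limited memory bundle method, InexactLMBM. Their convergence theorem states that every accumulation point $x$ is *approximately stationary*, that is, $0\in\partial f(x)+B_r$. This radius does not involve $q$. However, the theorem assumes that the convexification parameters generated by the method stay bounded.

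That assumption cannot simply be deleted. Let $\phi(x)=\sqrt{1+\|x\|^2}-1$ and
$$f(x)=\phi(x)+q\tanh(2r\,e_1^\top x/q),$$
and let the oracle answer a query $y$ with the value $\phi(y)$ and the vector $\nabla\phi(y)+re_1$. Both error bounds hold, and no reported value is below the one at the origin. Hence a method that starts at the origin and moves only after an observed decrease stays there, although $\|\nabla f(0)\|=2r$. This raises the question of what remains true of the radius $r$ for the best possible method, when nothing is assumed about its iterates.

In this paper, we answer that question for the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in\mathbb R^n,$$
where $n\ge2$ and $f$ is Lipschitz continuous. We score the returned point by an arbitrary nondecreasing Lipschitz loss $\ell$ of its stationarity error. For every $q>0$, the best worst-case expected loss, in the limit of a vanishing locality radius, is
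$$R(\ell)=\sup\big\{\mathbb E\,\ell(\|Z\|)\ :\ \mathbb EZ=0,\ \ \|Z-c\|\le r\text{ almost surely for some }c\in\mathbb R^n\big\}.\tag{1}$$
Among the consequences are the following:

- the radius $r$ can be guaranteed in $p$th mean if and only if $p\le3$;
- success with probability $1/2$ requires the radius $2r/\sqrt3$, and success with probability $0.9$ requires $1.8r$, whatever the computational effort; and
- on problems with bounded level sets, one can generate a sequence that almost surely has an approximately stationary accumulation point, for every $q$.

The closest earlier results concern single moments. For smooth functions, Ajalloeian and Stich [1] bound the mean squared gradient norm of biased gradient descent in terms of $r^2$, and show that a floor of this order occurs. For Lipschitz functions, Kornowski, Padmanabhan, Wang, Zhang and Sra [12, Theorem 4.5] state the dimension-free bound $r+\varepsilon$ for the mean stationarity error. We therefore do not claim the upper bound for $\ell(t)=t$ as new. To our knowledge, formula (1), the threshold $p=3$ and the optimal success probabilities are new even for smooth functions.

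Our method builds on the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [6], with a momentum update of the kind used by Zhang and Cutkosky [17]. The new ingredient is the choice of the returned point, which is drawn with weights obtained from the dual of (1). The number of subgradients has the order known for exact information [6, 16], where that order is optimal for zero-respecting methods [11].

Section 2 describes the method, and Section 3 proves its convergence. Section 4 gives the matching lower bound and the extension to other error sets. Moments and success probabilities are computed in Section 5, and Section 6 concludes.

## 2. Weighted Aggregation Method

The method moves along an aggregate subgradient, without a line search or a descent test. Its iterations are grouped into blocks, and each block supplies one candidate point and one weight.

**Notations and preliminaries.** The norm $\|\cdot\|$ is Euclidean, $B_r$ is the closed ball of radius $r$ about the origin, $e_i$ is the $i$th unit vector, and $t_+=\max\{t,0\}$. We write $\partial f$ for the Clarke subdifferential [5]. For a *locality radius* $\delta\ge0$, the Goldstein subdifferential [8] and the *stationarity error* are
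$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y),\qquad \sigma_\delta(x)=\operatorname{dist}(0,\partial_\delta f(x)).$$
Approximate stationarity means $\sigma_0(x)\le r$. For nonsmooth functions, finite-time guarantees require $\delta>0$ even with exact information [16].

At a query $y$, the oracle reports a number within $q$ of $f(y)$ and a vector $\xi\in\partial f(y)+B_r$, where $r>0$. The errors may depend on the entire history of the run.

A *loss* is a nondecreasing 1-Lipschitz function $\ell:[0,\infty)\to[0,\infty)$. A random vector $Z$ as in (1) is called *admissible*. Its ball contains the origin, so $\|c\|\le r$ and $\|Z\|\le2r$. Taking $Z=\pm re_1$ with equal probabilities shows that
$$R(\ell)\ge\ell(r).\tag{2}$$

**Weights.** For $g,t\ge0$, define
$$I(g)=[\,|r-g|,\ r+g\,],\qquad \pi(g,t)=\tfrac12(t^2+g^2-r^2).$$
If a reported gradient has norm $g$ and its error has norm $r$, then the true gradient has a norm $t\in I(g)$. The inner product of the two gradients is $\pi(g,t)$. For $t\in I(g)$, we have
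$$\pi(g,t)\ge r(t-r)\qquad\text{and}\qquad\pi(g,t)\ge g(g-r).\tag{3}$$

**Lemma 1.** *Let $0<g<r$, and let $t,t'\in I(g)$ satisfy $\pi(g,t')<0<\pi(g,t)$. Then there is an admissible $Z$ whose norm equals $t$ with probability*
$$\alpha=\frac{-\pi(g,t')}{\pi(g,t)-\pi(g,t')}$$
*and equals $t'$ otherwise.*

*Proof.* We work in the plane spanned by $e_1$ and $e_2$. Since $t\in I(g)$, the circles $\|z\|=t$ and $\|z-ge_1\|=r$ meet. Their intersection points are symmetric about the first axis and have first coordinate $\pi(g,t)/g$. Divide the mass $\alpha$ equally between them, and do the same with $t'$ and the mass $1-\alpha$. Both coordinates then have mean zero. ∎

Fix a loss $\ell$ and a tolerance $\varepsilon>0$, and put $R'=R(\ell)+\varepsilon/3$. The *weight function* is
$$W(g)=\max\Big\{r,\ \sup_{t\in I(g),\ \pi(g,t)<0}\frac{-\pi(g,t)}{R'-\ell(t)}\Big\},$$
where an empty supremum is ignored. The weight is finite, since $\pi(g,t)<0$ implies $t<r$, and then $R'-\ell(t)\ge\varepsilon/3$ by (2). By (3), $W(g)=r$ whenever $g\ge r$.

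**Lemma 2.** *For all $g\ge0$ and $t\in I(g)$,*
$$W(g)\,(\ell(t)-R')\le\pi(g,t).$$

*Proof.* If $\pi(g,t)<0$, the claim follows from the definition of $W$. If $\pi(g,t)\ge0$ and $\ell(t)\le R'$, it is trivial.

Suppose that $\ell(t)>R'$. Then $t>r$ and $\pi(g,t)>0$. We show that each number in the definition of $W(g)$ is at most $\pi(g,t)/(\ell(t)-R')$. For the number $r$, this follows from $\ell(t)-R'\le t-r$ and (3).

Next, let $t'\in I(g)$ satisfy $\pi(g,t')<0$. By (3), this forces $0<g<r$. Lemma 1 gives $\alpha\ell(t)+(1-\alpha)\ell(t')\le R'$, which rearranges to
$$\frac{-\pi(g,t')}{R'-\ell(t')}\le\frac{\pi(g,t)}{\ell(t)-R'}.\qquad∎$$

**Algorithm.** Let $L$ be a Lipschitz constant of $f$, and let $\Delta>0$ be an upper bound on $f(x_1)-\inf f$. Block $j$ consists of the iterations $k=(j-1)T+1,\dots,jT$, and $\operatorname{avg}_j$ denotes the average over these $k$. The projection onto $B_{3r}$ is denoted by $\Pi$.

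---

**Algorithm 1: Weighted aggregation**

**Data:** A starting point $x_1$, a loss $\ell$, and $\delta,\varepsilon>0$. Set $M=L+4r$ and
$$T=\Big\lceil\Big(\frac{18M}{\varepsilon}\Big)^2\Big\rceil,\quad K=\Big\lceil\frac{36\Delta}{\delta\varepsilon}\Big\rceil,\quad h=\frac{\delta}{6rT},\quad\lambda=\frac{3r}{M\sqrt T},\quad\rho=\min\Big\{\frac\delta2,\frac\Delta L\Big\}.$$

**Step 0:** (*Initialization.*) Set $k\leftarrow1$ and $j\leftarrow1$.

**Step 1:** (*Block initialization.*) Set the candidate $z_j\leftarrow x_k$ and the aggregate subgradient $a_k\leftarrow0$.

**Step 2:** (*Auxiliary point.*) Draw $\theta_k\in[0,1]$ and $\omega_k\in B_1$ uniformly and independently. Obtain an inexact subgradient $\xi_k$ at
$$y_k\leftarrow x_k-\theta_kha_k+\rho\,\omega_k.$$

**Step 3:** (*Step and aggregation.*) Set
$$x_{k+1}\leftarrow x_k-ha_k,\qquad a_{k+1}\leftarrow\Pi\big((1-\lambda)a_k+\lambda\xi_k\big),$$
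and $k\leftarrow k+1$. If $k\le jT$, go to Step 2.

**Step 4:** (*Weight.*) Set
$$g_j\leftarrow\big(\operatorname{avg}_j\|a_k\|^2\big)^{1/2},\qquad\nu_j\leftarrow\|\operatorname{avg}_j(\xi_k-a_k)\|,\qquad w_j\leftarrow W(g_j+\nu_j).$$
If $j<K$, set $j\leftarrow j+1$ and go to Step 1.

**Step 5:** (*Output.*) Return $\hat x=z_i$, where $i\in\{1,\dots,j\}$ is drawn with probability proportional to $w_i$.

---

**Remark 1.** A fixed number of vectors suffices for storage, since one can keep a single candidate and replace it by $z_j$ with probability $w_j/(w_1+\dots+w_j)$. Also, $\xi_k-a_k=\xi_k+h^{-1}(x_{k+1}-x_k)$. Thus the aggregate is updated by a tilted subgradient, as in [9, 13], with the constant convexification parameter $1/h$.

## 3. Convergence Analysis

We analyze Algorithm 1 under the following assumptions.

**Assumption 1.** The function $f$ is $L$-Lipschitz on $\mathbb R^n$, and $f(x_1)-\inf f\le\Delta$.

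**Assumption 2.** The set $\partial f(y)$ is a singleton for almost every $y$.

**Assumption 3.** The errors in the function values and subgradients are bounded by $q$ and $r$, respectively.

Assumption 2 holds for Clarke regular functions, differences of convex functions and semialgebraic functions. Remark 2 shows that it cannot be omitted.

Given the past, $y_k$ has a density. Hence, almost surely, $\zeta_k=\nabla f(y_k)$ exists and satisfies $\|\zeta_k-\xi_k\|\le r$. The next lemma shows that a whole block satisfies nearly the same inequality as a single gradient does in Lemma 2.

**Lemma 3.** *Almost surely, for every block $j$,*
$$w_j\big(\ell(\sigma_\delta(z_j))-R'\big)\le\operatorname{avg}_j\zeta_k^\top a_k+\frac{3rM}{\sqrt T}.$$

*Proof.* We omit the index $j$. We have $\|\xi_k-a_k\|\le M$, and $\Pi$ is nonexpansive. Thus, for $u\in B_{3r}$, the vector $a_{k+1}$ computed in Step 3 satisfies
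$$\|a_{k+1}-u\|^2\le\|a_k-u\|^2-2\lambda(\xi_k-a_k)^\top(u-a_k)+\lambda^2M^2.$$
The first aggregate of the block is zero, so summation gives
$$\operatorname{avg}(\xi_k-a_k)^\top(u-a_k)\le\frac{9r^2}{2\lambda T}+\frac{\lambda M^2}{2}=\frac{3rM}{\sqrt T}.$$
Maximizing over $u$, we obtain
$$\operatorname{avg}(\xi_k-a_k)^\top a_k\ge3r\nu-\frac{3rM}{\sqrt T}.\tag{4}$$

Define
$$v_k=a_k+\zeta_k-\xi_k,\qquad\tau=\big(\operatorname{avg}\|v_k\|^2\big)^{1/2},\qquad t=\max\{\tau,|r-g|\}.$$
Since $\|v_k-a_k\|\le r$, Minkowski's inequality gives $|\tau-g|\le r$. Hence $t\in I(g)$. We claim that
$$\operatorname{avg}v_k^\top a_k\ge\pi(g,t).\tag{5}$$
If $t=\tau$, this follows from $2v_k^\top a_k=\|v_k\|^2+\|a_k\|^2-\|v_k-a_k\|^2$. Otherwise $\tau<t=r-g$, and the Cauchy–Schwarz inequality gives
$$\operatorname{avg}v_k^\top a_k\ge-g\tau\ge-g(r-g)=\pi(g,t).$$

Every auxiliary point of the block lies within $3rhT+\rho\le\delta$ of $z$. Hence $\operatorname{avg}\zeta_k\in\partial_\delta f(z)$. The decomposition $\zeta_k=v_k+(\xi_k-a_k)$, together with (4) and (5), now yields
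$$\sigma_\delta(z)\le t+\nu,\qquad\operatorname{avg}\zeta_k^\top a_k+\frac{3rM}{\sqrt T}\ge\pi(g,t)+3r\nu.$$
Since $\ell$ is nondecreasing, it remains to show that
$$W(g+\nu)\big(\ell(t+\nu)-R'\big)\le\pi(g,t)+3r\nu.\tag{6}$$

If $g+\nu\le r$, then $t+\nu\in I(g+\nu)$ and $t\le2r$. By Lemma 2, the left side of (6) is at most
$$\pi(g+\nu,t+\nu)=\pi(g,t)+\nu(t+g+\nu)\le\pi(g,t)+3r\nu.$$

If $g+\nu>r$, the weight is $r$. By (2), the left side of (6) is then at most $r(t+\nu-r)_+$. The first inequality in (3) shows that the right side is at least $r(t+\nu-r)$. The second shows that it is nonnegative, because $g(g-r)\ge-r\nu$ in this case. ∎

**Theorem 1.** *For every loss $\ell$ and all $\delta,\varepsilon>0$, the point returned by Algorithm 1 satisfies*
$$\mathbb E\,\ell(\sigma_\delta(\hat x))\le R(\ell)+\varepsilon.$$
*The algorithm uses no function values, and the number of subgradients is*
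$$KT=O\Big(\Big(1+\frac{\Delta}{\delta\varepsilon}\Big)\Big(1+\frac{(L+r)^2}{\varepsilon^2}\Big)\Big).$$

*Proof.* Let $f_\rho(x)$ be the average of $f$ over $x+B_\rho$. This function is continuously differentiable, and its gradient is the average of $\nabla f$ over the same ball. Moreover, $f_\rho\ge\inf f$ and $|f_\rho-f|\le L\rho\le\Delta$.

Integrating over $\omega_k$ and then over $\theta_k$ shows that the conditional mean of $h\zeta_k^\top a_k$, given the past, is $f_\rho(x_k)-f_\rho(x_{k+1})$. Therefore, for $J\le K$,
$$h\sum_{k\le JT}\zeta_k^\top a_k=f_\rho(x_1)-f_\rho(x_{JT+1})+S_J,$$
where $S_J$ is a sum of $JT$ martingale differences. Each has second moment at most $(3rhL)^2=(L\delta/(2T))^2$. Thus, for every stopping time $J\le K$,
$$\mathbb ES_J^2\le\frac{KL^2\delta^2}{4T}.\tag{7}$$

Let $A_J$ be the mean of $\ell(\sigma_\delta(z_1)),\dots,\ell(\sigma_\delta(z_J))$ with the weights $w_j$. Summing Lemma 3 and using $\sum_{j\le J}w_j\ge Jr$, we get
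$$A_J\le R'+\frac{6}{\delta J}\big(f_\rho(x_1)-f_\rho(x_{JT+1})+S_J\big)_++\frac{3M}{\sqrt T}.\tag{8}$$
The decrease of $f_\rho$ is at most $2\Delta$. Taking $J=K$ and applying (7) gives
$$\mathbb E\,\ell(\sigma_\delta(\hat x))=\mathbb EA_K\le R'+\frac{12\Delta}{\delta K}+\frac{3L}{\sqrt{KT}}+\frac{3M}{\sqrt T}\le R(\ell)+\varepsilon.\qquad∎$$

We next pass to the Clarke subdifferential. Here function values are used, but only to keep the candidates bounded. The *safeguarded algorithm* requests a value at $x_1$ and at the end point $x_{jT+1}$ of each block. After computing $w_j$, it goes directly to Step 5 if the latest value exceeds the first by more than $2q+3\Delta$. All its candidates lie in the level set
$$\mathcal F=\{x: f(x)\le f(x_1)+4q+3\Delta\}.$$

**Theorem 2.** *Suppose that $\mathcal F$ is bounded. Run the safeguarded algorithm repeatedly from $x_1$ with parameters $\delta_i,\varepsilon_i\to0$, and let $\hat x_i$ be the returned points. If a subsequence converges in distribution to $X$, then*
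$$\mathbb E\,\ell(\sigma_0(X))\le R(\ell).$$
*If $\ell(t)=t$, then almost surely $\{\hat x_i\}$ has an approximately stationary accumulation point.*

*Proof.* Consider one run with $\delta\varepsilon\le36\Delta$, so that $K\le72\Delta/(\delta\varepsilon)$. Let $J$ be its number of blocks. On the event $J=K$, we estimate (8) as before.

If $J<K$, then $f(x_{JT+1})>f(x_1)+3\Delta$. The middle term of (8) is therefore at most
$$\frac6\delta(S_J-\Delta)_+\le\frac{3S_J^2}{2\delta\Delta}.$$
By (7), this has expectation at most $3KL^2\delta/(8T\Delta)\le\varepsilon/12$. Consequently, for large $i$,
$$\mathbb E\big[\ell(\sigma_{\delta_i}(\hat x_i))\mid\text{earlier runs}\big]\le R(\ell)+2\varepsilon_i.\tag{9}$$

The mapping $\partial f$ is upper semicontinuous and has convex values. Hence $u_i\to u$ implies
$$\sigma_0(u)\le\liminf_i\sigma_{\delta_i}(u_i).\tag{10}$$
The first claim follows from (9), (10), the Skorokhod representation theorem and Fatou's lemma.

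For $\ell(t)=t$ we have $R(\ell)=r$, by (2) and the identity $\mathbb E\|Z\|^2=\mathbb E\|Z-c\|^2-\|c\|^2$. Fix $s>r$. By (9) and Markov's inequality, the conditional probability of $\sigma_{\delta_i}(\hat x_i)\le s$ is bounded away from zero for large $i$. This event therefore occurs infinitely often almost surely. It follows that $\liminf_i\sigma_{\delta_i}(\hat x_i)\le r$ almost surely. Compactness of $\mathcal F$ and (10) finish the proof. ∎

## 4. Optimality

In this section, a *method* is any randomized procedure that returns a point after finitely many oracle calls. It may use both function values and subgradients, and the number of calls is unrestricted. An *instance* is a function together with an oracle, satisfying Assumptions 1–3.

**Lower bound.** We use the known fact that mean-zero distributions can be approximated by the gradient distributions of periodic scalar functions [10]. We include a proof of the form we need, based on the pyramid construction of [4].

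**Lemma 4.** *Let $Z$ be a mean-zero random vector in a compact convex set $C\subset\mathbb R^n$. Let $\Lambda:\mathbb R^n\to\mathbb R$ be Lipschitz, and let $\varepsilon>0$. There are a random vector $U$ and a bounded $C^\infty$ function $\psi$ with bounded Hessian such that, for every $x$,*
$$\nabla\psi(x)\in C\qquad\text{and}\qquad\mathbb E\,\Lambda(\nabla\psi(x+U))\ge\mathbb E\,\Lambda(Z)-\varepsilon.$$

*Proof.* The point $(0,\mathbb E\Lambda(Z))$ belongs to the convex hull of the compact set $\{(z,\Lambda(z)):z\in C\}$. We may therefore take $Z$ finitely supported.

Maximizing $\mathbb E\Lambda$ over mean-zero distributions on this support is a linear program. Passing to an optimal basic solution, we may assume that $Z$ takes affinely independent values $b_0,\dots,b_m$ with positive probabilities $p_0,\dots,p_m$. If $m=0$, take $\psi=0$.

Otherwise, let $V$ be the span of the $b_i$. On $V$, define
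$$\chi(x)=\min\big\{0,\ \max_ib_i^\top x-1\big\}.$$
Since $\sum p_ib_i=0$ and all $p_i>0$, the support $Q$ of $\chi$ is a bounded polytope with nonempty interior in $V$. Almost everywhere on $Q$, the gradient of $\chi$ is one of the $b_i$. Its integral is zero, because $\chi$ is Lipschitz with compact support. By affine independence, $\nabla\chi=b_i$ on exactly the fraction $p_i$ of $Q$.

By Vitali's covering theorem, finitely many disjoint sets $u+\mu Q$, with $\mu>0$, fill all but an arbitrarily small part of a unit cube in $V$. Place the function $\mu\chi((x-u)/\mu)$ on each of them and zero elsewhere, and extend periodically. The gradient lies in $C$ almost everywhere, since $0\in C$.

Mollification keeps the gradient in $C$ and changes it arbitrarily little in $L^1$ of the cube. Extend the mollified function to $\mathbb R^n$, constant along $V^\perp$, and let $U$ be uniform on the cube. By periodicity, the distribution of $\nabla\psi(x+U)$ does not depend on $x$. The claim follows when both approximations are fine enough. ∎

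**Theorem 3.** *Let $q>0$ and $L>2r$. For every loss $\ell$ and every $\varepsilon>0$, there is $\delta_0>0$ with the following property. For every $\delta\in[0,\delta_0]$ and every method, some instance satisfies*
$$\mathbb E\,\ell(\sigma_\delta(\hat x))\ge R(\ell)-\varepsilon.$$
*The function can be chosen $C^\infty$ with bounded level sets. Consequently,*
$$\lim_{\delta\downarrow0}\ \inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\,\ell(\sigma_\delta(\hat x))=R(\ell).\tag{11}$$

*Proof.* Apply Lemma 4 with $\Lambda=\ell(\|\cdot\|)$, a nearly optimal admissible $Z$, and its ball $C=c+B_r$. We obtain $\psi$ and $U$ such that, for all $x$,
$$\|\nabla\psi(x)-c\|\le r,\qquad\|\nabla\psi(x)\|\le2r,\qquad\mathbb E\,\Lambda(\nabla\psi(x+U))\ge R(\ell)-\varepsilon/2.$$
Choose $\kappa>0$ with $\kappa\sup|\psi|\le\min\{q,\Delta/2\}$. Put $\beta=\min\{\varepsilon/4,L-2r\}$, and define
$$\phi(x)=\beta\big(\sqrt{1+\|x-x_1\|^2}-1\big),\qquad f_U(x)=\phi(x)+\kappa\,\psi(x/\kappa+U).$$
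Every $f_U$ satisfies Assumptions 1 and 2 and has bounded level sets.

The oracle that reports $\phi(y)$ and $\nabla\phi(y)+c$ satisfies Assumption 3 for every $U$. Its answers do not depend on $U$, so the returned point $\hat x$ is independent of $U$.

Let $H>0$ be a Lipschitz constant of $\nabla\psi$, and set $\delta_0=\varepsilon\kappa/(4H)$. For $\delta\le\delta_0$, every element of $\partial_\delta f_U(x)$ lies within $\beta+H\delta/\kappa\le\varepsilon/2$ of $\nabla\psi(x/\kappa+U)$. Hence
$$\mathbb E\,\ell(\sigma_\delta(\hat x))\ge\mathbb E\,\Lambda\big(\nabla\psi(\hat x/\kappa+U)\big)-\varepsilon/2\ge R(\ell)-\varepsilon,$$
where the expectation includes $U$. The same bound therefore holds for some fixed value of $U$. Together with Theorem 1, this proves (11). ∎

**Remark 2.** Without Assumption 2, the error can be of order $L$ even when the subgradients are exact. Let $\mu=\min\{q,\Delta\}/2>0$. Take an open dense set $A\subset\mathbb R$ of measure at most $\mu$, and let $F(s)$ be the measure of $A\cap(-\infty,s]$. Let $\varphi$ be a periodic zigzag between $0$ and $\mu$, with slopes $\pm L$ and a uniformly random phase. Define
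$$f(x)=\varphi(e_2^\top x)+F\big(Le_1^\top x-\varphi(e_2^\top x)\big).$$

Then $0\le f\le2\mu$, and almost everywhere $\nabla f$ equals $Le_1$ or $\varphi'(e_2^\top x)e_2$. The first value is taken on an open dense set, so $Le_1\in\partial f(x)$ everywhere. The oracle may thus always report $0$ and $Le_1$.

If $e_2^\top x$ is farther than $\delta$ from the kinks of $\varphi$, then $\partial_\delta f(x)$ lies in one of the two segments joining $Le_1$ to $\pm Le_2$ [5, Theorem 2.5.1]. Every method therefore returns a point with $\sigma_\delta\ge L/\sqrt2$ with probability at least $1-2L\delta/\mu$.

**Other error sets.** Formula (11) does not depend on Euclidean geometry, although our dimension-free complexity bound does. Suppose that the errors $\nabla f(y)-\xi$ belong to a nonempty compact convex set $\mathcal E$, in place of $B_r$. Let $\Lambda:\mathbb R^n\to\mathbb R$ be any 1-Lipschitz function.

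**Theorem 4.** *If $q>0$ and $L>\operatorname{diam}\mathcal E$, then*
$$\lim_{\delta\downarrow0}\ \inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\min_{\zeta\in\partial_\delta f(\hat x)}\Lambda(\zeta)=R_{\mathcal E},$$
*where $R_{\mathcal E}$ is the supremum of $\mathbb E\Lambda(Z)$ over mean-zero random vectors confined to a translate of $\mathcal E$.*

*Proof.* The proof of Theorem 3 gives the lower bound, with $c+\mathcal E$ in place of the ball and $\operatorname{diam}\mathcal E$ in place of $2r$.

For the upper bound, fix $c$. If $Z$ is any random vector in $c+\mathcal E$, then $Z-\mathbb EZ$ has mean zero and lies in a translate of $\mathcal E$. Thus $\mathbb E\Lambda(Z)\le R_{\mathcal E}+\|\mathbb EZ\|$. The minimax theorem gives
$$\min_{\|d\|\le1}\ \max_{z\in c+\mathcal E}\big(\Lambda(z)-z^\top d\big)=\max_Z\big(\mathbb E\Lambda(Z)-\|\mathbb EZ\|\big)\le R_{\mathcal E}.$$
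Let $d(c)$ be the shortest minimizer.

At $x_k$, query $T$ independent uniform points of $x_k+B_\delta$. Let $c_k$ be the average of the reported vectors, and set $x_{k+1}=x_k-hd(c_k)$. The average $\bar\zeta_k$ of the true gradients belongs to both $c_k+\mathcal E$ and $\partial_\delta f(x_k)$. With $f_\delta$ denoting the ball average of $f$, we have
$$\Lambda(\bar\zeta_k)\le R_{\mathcal E}+\bar\zeta_k^\top d(c_k),\qquad\mathbb E\|\bar\zeta_k-\nabla f_\delta(x_k)\|\le L/\sqrt T.$$

By the divergence theorem, $\nabla f_\delta(x)=(n/\delta)\,\mathbb E[f(x+\delta v)v]$ for $v$ uniform on the unit sphere. Hence $\nabla f_\delta$ is $(nL/\delta)$-Lipschitz. Summing the descent inequality for $f_\delta$ over $K$ steps yields
$$\frac1K\sum_{k=1}^K\mathbb E\Lambda(\bar\zeta_k)\le R_{\mathcal E}+\frac{L}{\sqrt T}+\frac{hnL}{2\delta}+\frac{\Delta+L\delta}{hK}.$$
Return one of $x_1,\dots,x_K$ uniformly at random. The last three terms are arbitrarily small when $T$ is large, $h$ is small and then $K$ is large. ∎

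For example, let each component of the error be bounded by $r$, and let $\Lambda=\|\cdot\|_\infty$. The uniform distribution on the $n$ vectors $2r(e_i-\frac1n\sum_je_j)$ has mean zero and lies in a translate of $[-r,r]^n$. Hence $R_{\mathcal E}\ge2r(1-1/n)$. In the maximum norm, the radius $r$ is therefore unattainable even in mean when $n\ge3$.

## 5. Moments and Success Probabilities

We return to Euclidean errors, with $q>0$ and $L>2r$. "Best" refers to the worst-case performance of the best method as $\delta\downarrow0$, as in (11). For scalar random variables, the moment calculation below is the known bound on absolute central moments of a bounded variable; see [7].

**Theorem 5.**

(a) *For $p\ge1$, the best value of $(\mathbb E\,\sigma_\delta(\hat x)^p)^{1/p}$ is $C_pr$. Here $C_p=1$ for $p\le3$, while for $p>3$,*
$$C_p^p=\max_{0\le\beta\le1}\frac{1-\beta^2}{2}\Big((1+\beta)^{p-1}+(1-\beta)^{p-1}\Big)>1.\tag{12}$$

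(b) *For $s>0$, the best probability of the event $\sigma_\delta(\hat x)\le s$ is*
$$P(s)=\begin{cases}0,&s\le r,\\[1mm]\sqrt{1-r^2/s^2},&r\le s\le\sqrt2\,r,\\[1mm]s/(2r),&\sqrt2\,r\le s\le2r,\\[1mm]1,&s\ge2r.\end{cases}$$

*Proof.* Let $Z$ be admissible, put $g=\|c\|\le r$, and define $Y=r^2-g^2+2Z^\top c$. From $\|Z-c\|\le r$ and $\mathbb EZ=0$, we get
$$\|Z\|^2\le Y,\qquad(r-g)^2\le Y\le(r+g)^2,\qquad\mathbb EY=r^2-g^2.\tag{13}$$

(a) Both $\sigma_\delta$ and $\|Z\|$ are at most $L$. Applying (11) to a multiple of $\min\{t,L\}^p$, it suffices to maximize $\mathbb E\|Z\|^p$. For $p\ge2$, convexity of $y\mapsto y^{p/2}$ and (13) give
$$\mathbb E\|Z\|^p\le\frac{r-g}{2r}(r+g)^p+\frac{r+g}{2r}(r-g)^p.$$
Equality holds for the mean-zero distribution on $(r+g)e_1$ and $-(r-g)e_1$. With $\beta=g/r$, the right side is $r^p$ times the expression maximized in (12).

For $p=3$, this expression equals $1-\beta^4$, so $C_3=1$. Hölder's inequality and (2) then give $C_p=1$ for $1\le p\le3$. For $p>3$, the expression is $1+\frac12p(p-3)\beta^2+O(\beta^4)$, so $C_p>1$.

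(b) We first compute $G(s)=\sup\mathbb P(\|Z\|\ge s)$ over admissible $Z$. Clearly $G(s)=1$ for $s\le r$, and (13) gives $G(s)=0$ for $s\ge2r$.

Let $r<s<2r$, and write $b=r-g$. If $b>2r-s$, the probability is zero. Otherwise, Markov's inequality for $Y-b^2$ gives
$$\mathbb P(\|Z\|\ge s)\le m(b):=\frac{2b(r-b)}{s^2-b^2}.$$
For $0<b\le2r-s$, Lemma 1 with $t=s$ and $t'=b$ attains this bound. Thus $G(s)$ is the maximum of $m$ on $[0,2r-s]$.

The derivative $m'(b)$ has the sign of $rb^2-2s^2b+rs^2$. This polynomial decreases on $[0,r]$ and vanishes at
$$b^*=\frac{r}{1+v},\qquad\text{where }v=\sqrt{1-r^2/s^2}.$$
Its value at $b=2r-s$ is $2(s-r)(s^2-2r^2)$. Hence the maximum is $m(b^*)=1-v$ when $s\le\sqrt2\,r$, and $m(2r-s)=1-s/(2r)$ otherwise. We conclude that $G=1-P$. In particular, $G$ is continuous.

Finally, for $0<\tau<s$, consider the losses $\ell_s(t)=\min\{\tau,(t-s)_+\}$. They satisfy
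$$\ell_s(t)\le\tau\,\mathbf 1_{\{t>s\}}\le\ell_{s-\tau}(t),\qquad R(\ell_s)\ge\tau G(s+\tau),\qquad R(\ell_{s-\tau})\le\tau G(s-\tau).$$
By (11), the best failure probability lies between $G(s+\tau)$ and $G(s-\tau)$. Letting $\tau\downarrow0$ completes the proof. ∎

For instance, $C_4=(4/3)^{1/4}$, and $C_p\to2$ as $p\to\infty$. Table 1 lists some values obtained from part (b).

**Table 1.** Threshold radius for a given success probability.

| Success probability | $0.1$ | $0.5$ | $1/\sqrt2$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|
| Radius divided by $r$ | $1.005$ | $1.155$ | $1.414$ | $1.8$ | $1.98$ |

These probabilities cannot be raised by repeating a method and testing its outputs, since such a procedure is itself covered by Theorem 3.

## 6. Conclusions

We have determined the minimax risk of the stationarity error under bounded errors in function values and subgradients, in the limit of a vanishing locality radius. Without assumptions on the iterates, the radius $r$ remains attainable at some accumulation point and in every moment up to the third. A guarantee with probability close to one requires a radius close to $2r$. For Euclidean errors, the optimal risks are approached with linear memory and a dimension-free number of subgradients.

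Two questions remain open. Our lower bound requires $\delta$ to be small relative to $q$, and we do not determine the exact risk for a fixed ratio $q/(r\delta)$, where function values may help. The method also uses the bound $r$, and it would be useful to know for which losses the optimal risk is attainable when $r$ is unknown.
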